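# Sample Size Thresholds for Score Matching in Non-Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching fits a graphical exponential family by solving linear equations. We ask how many observations make these equations nonsingular on a given graph. For Gaussian models the answer is governed by generic rigidity and can be about twice what a count of parameters suggests. We show that this gap closes in two standard classes of pairwise models with at least two statistics per variable. For the normal conditionals model studied by Lin, Drton and Shojaie, the threshold of every graph is $\lceil \mathrm{mad}\rceil+2$ or $\lceil \mathrm{mad}\rceil+3$, where mad is the maximum average degree of a subgraph. On $d$-regular graphs it is exactly $d+2$. For general analytic statistics with $A$ parameters per edge, the threshold is $(1+o(1))\,A\,\mathrm{mad}/2$ as mad grows, uniformly over graphs. No bound on the number of variables or on the degrees of hubs is needed.

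## 1. Introduction

A pairwise graphical model attaches a few interaction parameters to each edge of a graph $G=(V,E)$ on $m$ variables. Outside the Gaussian case its normalizing constant is rarely tractable. *Score matching* (Hyvärinen, 2005, 2007) avoids this constant and, for exponential families, has a quadratic loss. Lin, Drton and Shojaie (2016) built on this fact to select graphs in high dimensions. One of their examples is a family with *normal conditionals*, in which each edge carries the two statistics $x_jx_k$ and $x_j^2x_k^2$.

When the sample size $n$ is small, the loss need not have a unique minimizer, and it may be unbounded below even after penalization (Yu, Drton and Shojaie, 2019). The smallest $n$ for which the unpenalized estimator on $G$ almost surely exists and is unique is the *score matching threshold* $\mathrm{smt}(G)$. It determines which graphs can be fitted, or refitted after selection.

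This threshold has been studied for Gaussian models, beginning with Forbes and Lauritzen (2015). In the centered case, Gross and Sullivant (2018) showed that it is the smallest $n$ for which $E$ is independent in the generic rigidity matroid of dimension $n-1$. Counting parameters does not decide such independence; see Bernstein (2026) for a survey. For non-Gaussian models on a general graph, the only bounds we know of come from treating one node at a time. They leave a factor of two undetermined.

In this paper we ask whether the Gaussian difficulty persists when an edge carries several statistics. One might expect it to worsen, since the normal conditionals model contains the Gaussian model. We find the opposite. Its threshold is within one observation of the parameter count on every graph. More generally, the count is asymptotically exact for all conditionally specified pairwise models with at least two analytic statistics per variable.

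In geometric terms, these are bounds on the defectivity of secant varieties, a subject whose prototype is the theorem of Alexander and Hirschowitz (1995). Cruickshank, Mohammadi, Nixon and Tanigawa (2023) give a framework for such problems on graphs. The earlier result closest to our arguments is due to Jackson, Nixon and Tanigawa (2021), who extended Cruickshank, Guler, Jackson and Nixon (2020). They proved that a count, together with the exclusion of one clique, characterizes independence of a generic framework in $\mathbb R^p$ when each vertex carries at least $\lfloor p/2\rfloor$ generic linear constraints. In our models the additional statistics supply such constraints, but as functions of the same data. The work lies in showing that they nevertheless behave generically.

Section 2 defines the models and gives elementary bounds. Section 3 states the results, which are proved in Section 4. Section 5 discusses what remains open, and Appendix A contains two auxiliary lemmas.

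### Notation

We take $V=[m]=\{1,\dots,m\}$, write $j\sim k$ for adjacency, and let $d$ be the maximum degree. If $e(S)$ is the number of edges within $S\subseteq V$, then
$$\mathrm{mad}(G)=\max_{\emptyset\ne S\subseteq V} 2e(S)/|S|.$$
This quantity can be computed in polynomial time (Goldberg, 1984).

The data matrix $\mathbf x=(x_{ij})\in\mathbb R^{n\times m}$ has rows $x^{(i)}$ and columns $\mathbf x_j$. Powers, square roots and the product $\circ$ of vectors are taken entrywise, and $\mathbf 1$ is the vector of ones. Data are *generic* if their entries are algebraically independent over $\mathbb Q$. A homogeneous linear system is *nonsingular* if zero is its only solution.

## 2. Score Matching Thresholds

### 2.1 Pairwise interaction models

Let $u_1,\dots,u_r$ be real-analytic functions on an open interval $\mathcal I$, with $1,u_1,\dots,u_r$ linearly independent. We consider densities on $\mathcal I^m$ proportional to $\exp\{F_\theta(x)+f_0(x)\}$, where $f_0$ is fixed and
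$$F_\theta(x)=\sum_{j}\sum_{a=1}^r\theta_j^{a}\,u_a(x_j)+\sum_{j<k,\ j\sim k}\ \sum_{(a,b)\in B}\theta_{jk}^{ab}\,u_a(x_j)u_b(x_k). \tag{2.1}$$
The model is *full* if $B=[r]\times[r]$ and *diagonal* if $B=\{(a,a):a\in[r]\}$. It has $A=|B|$ parameters per edge.

*Example 1.* Take $r=1$ and $u_1(x)=x$. Adding the node statistics $x_j^2$ gives the Gaussian model on $\mathbb R^m$ and the truncated Gaussian model on the positive orthant.

*Example 2.* The diagonal model with $(u_1,u_2)=(x,x^2)$ is the normal conditionals model of Lin et al. (2016, Example 3); see also Gelman and Meng (1991). Here $A=2$.

*Example 3.* The full models are the conditionally specified pairwise models (Arnold, Castillo and Sarabia, 1999). With $r=2$ they include gamma, beta and von Mises conditionals. Larger $r$ gives the series models of Janofsky (2015).

### 2.2 Existence of the estimator

The empirical score matching loss has the form $\hat J(\theta)=\frac12\theta^T\boldsymbol\Gamma\theta+g^T\theta+c$, with
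$$\theta^T\boldsymbol\Gamma\theta=\frac1n\sum_{i=1}^n\sum_{j=1}^m h(x_{ij})\,\big\{\partial_jF_\theta(x^{(i)})\big\}^2 .$$
The weight is $h=1$ for the basic loss and $h(x)=x^2$ for the non-negative loss. Any positive weight gives the same results below.

Following Lin et al. (2016), we minimize over all real parameter vectors. The score matching estimator (SME) then exists and is unique if and only if the system
$$\partial_jF_\theta(x^{(i)})=0,\qquad i\in[n],\ j\in[m], \tag{2.2}$$
is nonsingular.

The minors of (2.2) are analytic in $\mathbf x$. For given $n$, the system is therefore either singular for all $\mathbf x$ or nonsingular for almost all $\mathbf x$. We let $\mathrm{smt}(G)$ be the smallest $n$ for which the latter holds. To bound it above, it suffices to find a single data matrix that makes (2.2) nonsingular.

### 2.3 Elementary bounds

Let $\mathrm{dgn}(G)$ be the degeneracy of $G$, that is, the largest minimum degree of a subgraph. It lies between $\mathrm{mad}(G)/2$ and $\mathrm{mad}(G)$.

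**Lemma 1.** *For full and diagonal models,*
$$\tfrac A2\,\mathrm{mad}(G)+r\ \le\ \mathrm{smt}(G)\ \le\ A\,\mathrm{dgn}(G)+r .$$

*Proof.* The $r|S|+Ae(S)$ parameters within a set $S$ occur in only $n|S|$ equations. This gives the lower bound.

For the upper bound, pick a node $j$ of degree at most $\mathrm{dgn}(G)$. The derivatives with respect to $x_j$ of the statistics involving $x_j$ are linearly independent analytic functions, and there are at most $A\,\mathrm{dgn}(G)+r$ of them. With that many observations, the equations at $j$ almost surely force their coefficients to vanish. Delete $j$ and repeat. ∎

The upper bound is the analogue of the core bound of Gross and Sullivant (2018). On regular graphs the two bounds differ by a factor of nearly two. For $r=1$, the upper one can be asymptotically correct.

*Example 1 (cont.).* Let $r=1$ and let $G$ be complete, so that the lower bound is $(m+1)/2$. Put $\mathbf U=(u_1(x_{ij}))$ and suppose $n\le m-\sqrt{2m}$. The symmetric matrices $\boldsymbol\Theta$ with $\mathbf U\boldsymbol\Theta=0$ form a space of dimension at least $\binom{m-n+1}{2}>m$. Some nonzero member has zero diagonal, and it solves (2.2). Hence $\mathrm{smt}(G)>m-\sqrt{2m}$. Adding node statistics cannot lower the threshold.

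## 3. Theory

### 3.1 Main results

As soon as $r\ge2$, the lower bound in Lemma 1 is asymptotically correct on every graph.

**Theorem 1.** *For each $r\ge2$ there is a constant $C_r$ with the following property. For every full or diagonal model (2.1) and every graph with at least one edge,*
$$\tfrac A2\,\mathrm{mad}(G)+r\ \le\ \mathrm{smt}(G)\ \le\ \tfrac A2\,\mathrm{mad}(G)+C_r\sqrt{\mathrm{mad}(G)\log\{1+\mathrm{mad}(G)\}} .$$

For normal conditionals, a different argument reduces the gap to one observation.

**Theorem 2.** *In the normal conditionals model of Example 2, the following hold for every graph.*

*(a) $\lceil\mathrm{mad}(G)\rceil+2\le\mathrm{smt}(G)\le\lceil\mathrm{mad}(G)\rceil+3$.*

*(b) $\mathrm{smt}(G)\le d+2$. Equality holds if $\mathrm{mad}(G)>d-1$, and in particular if $G$ is regular.*

*Example 2 (cont.).* The complete graph has threshold $m+1$. A Gaussian model with unknown mean needs the same number, so the $\binom m2$ quartic interactions cost no additional observation.

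Next, add to a $p$-regular graph a hub adjacent to all other nodes. Then $\mathrm{mad}(G)<p+2$, so $p+5$ observations suffice. Lemma 1 gives $2p+4$. Estimating each node's parameters separately, without imposing symmetry, requires $2m$.

### 3.2 Consequences for estimation

Lin et al. (2016) select a normal conditionals graph by minimizing $\hat J(\theta)+\lambda\sum_{j<k}\|\theta_{jk}\|_2$ over the complete graph, where $\theta_{jk}=(\theta^{11}_{jk},\theta^{22}_{jk})$ and $\lambda>0$. They leave uniqueness of the minimizer open. Theorem 2 gives a sufficient condition that depends only on a graph.

**Corollary 1.** *Consider the normal conditionals model, and suppose that $\mathbf x$ has a Lebesgue density. With probability one, the following statements hold.*

*(a) The SME and the maximum likelihood estimator exist and are unique on every graph with $\mathrm{mad}(G)\le n-3$. The SME fails to exist uniquely on every graph with $\mathrm{mad}(G)>n-2$.*

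*(b) Let $\hat\theta$ minimize the penalized loss, and let $\hat G$ join $j$ and $k$ when $\|\nabla_{\theta_{jk}}\hat J(\hat\theta)\|_2=\lambda$. If $\mathrm{mad}(\hat G)\le n-3$, then $\hat\theta$ is the only minimizer.*

## 4. Proofs

The lower bounds follow from Lemma 1. For the upper bounds we let the data degenerate, a standard device for secant varieties (see, e.g., Draisma, 2008). We repeatedly use the fact that a linear system whose coefficients converge to those of a nonsingular system is eventually nonsingular.

### 4.1 Allocating parameters to nodes

The next lemma divides the parameters of each edge between its endpoints. Without its last requirement it is the orientation theorem of Hakimi (1965).

**Lemma 2.** *Let $N=\lceil A\,\mathrm{mad}(G)/2\rceil$. There are a numbering of the nodes and integers $o_{jk}\ge0$, indexed by ordered adjacent pairs, such that*
$$o_{jk}+o_{kj}=A,\qquad \sum_{k\sim j}o_{jk}\le N,\qquad o_{jk}\ge\lfloor A/2\rfloor\ \text{ if } j<k .$$

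*Proof.* Give each edge $A$ tokens and each node $N$ slots. A set of tokens whose edges have endpoint set $S$ has size at most $Ae(S)\le N|S|$. By Hall's theorem, all tokens can be placed in distinct slots at endpoints of their edges. This gives the first two properties.

Among all such allocations, take one that minimizes $\sum o_{jk}^2$. Draw an arc $j\to k$ when $o_{jk}-o_{kj}\ge2$. If there were a directed cycle, moving one token forward along each of its arcs would preserve all node totals and reduce the sum of squares. We may therefore number the nodes so that all arcs point from smaller to larger numbers. For $j<k$ we then have $o_{kj}-o_{jk}\le1$, which is the third property. ∎

We use this numbering throughout and put $K_j=\{k>j:k\sim j\}$. For $A\ge 2$ we have $|K_j|\le N$.

### 4.2 Proof of Theorem 1

We first reduce to monomial statistics and then remove the nodes one at a time. Each node gives up its equations for a small set of observations. Its values on that set are used to hand parameters to its neighbors. Its other values are taken so small that they can be chosen without affecting the neighbors.

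**Reduction to monomials.** Choose $\xi\in\mathcal I$ at which the Wronskian of $u_1',\dots,u_r'$ and all the $u_a'$ are nonzero. We may assume $u_a(\xi)=0$, because subtracting constants changes the edge statistics only by node statistics and constants. The span of the $u_a$ then has a basis
$$\tilde u_a(x)=\sum_c\omega_{ac}u_c(x)=(x-\xi)^a+O\big((x-\xi)^{a+1}\big),\qquad a\in[r].$$
In the full model, the products $\tilde u_a(x_j)\tilde u_b(x_k)$ form a basis for the statistics of an edge $j<k$. In the diagonal model, use the basis
$$\sum_c\frac{\omega_{ac}}{u_c'(\xi)}\,u_c(x_j)u_c(x_k)=\tilde u_a(x_j)(x_k-\xi)+O\big((x_k-\xi)^2\big),\qquad a\in[r].$$

Replace $x_j$ by $\xi+\epsilon^{(r+1)^j}x_j$, and divide each basis function by its lowest power of $\epsilon$. As $\epsilon\to0$, the basis functions and their derivatives converge to those of the *monomial model*, whose statistics are
$$x_j^a,\qquad x_j^ax_k^b\qquad(k\in K_j,\ a\in[r],\ b\in[\rho]).$$
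Here $\rho=r$ in the full case and $\rho=1$ in the diagonal case. It suffices to treat this model. Note that $A=r\rho$, so $\rho\le\lfloor A/2\rfloor$.

**The induction.** Let $n=N+r+\kappa$, where the positive integer $\kappa$ satisfies
$$A\{(n/\kappa)\log n+1\}\le\kappa. \tag{4.1}$$
This holds for $\kappa=\lceil C\sqrt{N\log(N+1)}\,\rceil$ once $C$ is large in terms of $r$. The theorem follows from the next claim with $j=1$ and all $J_k=[n]$.

*Claim.* Let $1\le j\le m+1$. For each $k\ge j$, let $J_k\subseteq[n]$ satisfy
$$|J_k|\ge\kappa+r+\sum_{l\sim k,\ l\ge j}o_{kl}.$$
Let $F$ range over the monomial model on the subgraph induced by $\{j,\dots,m\}$. Then the system $\partial_kF(x^{(i)})=0$, for $k\ge j$ and $i\in J_k$, is nonsingular for generic data.

The claim is vacuous for $j=m+1$. Assume it for $j+1$ and fix generic columns $\mathbf x_{j+1},\dots,\mathbf x_m$. The coefficients of the system are integer polynomials in the data, so we need only find one column $\mathbf x_j$ that makes it nonsingular.

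Write $F=\sum_{a=1}^rx_j^a\phi_a+F'$, where $F'$ does not involve $x_j$ and each $\phi_a$ lies in
$$\Phi=\mathrm{span}\{1,\ x_k^b:\ k\in K_j,\ b\in[\rho]\}.$$
Put $D=\dim\Phi$ and $\phi=(\phi_1,\dots,\phi_r)$. By genericity, a nonzero element of $\Phi$ vanishes at no more than $D-1$ observations. The system reads
$$\sum_a a\,x_{ij}^{a-1}\phi_a(x^{(i)})=0,\qquad i\in J_j, \tag{4.2}$$
$$\sum_a x_{ij}^a\,\partial_k\phi_a(x^{(i)})+\partial_kF'(x^{(i)})=0,\qquad k>j,\ i\in J_k. \tag{4.3}$$

For $k\in K_j$, put $t_k=o_{kj}$. Since $t_k\le A-\rho$, we can select $t_k$ of the monomials $x_j^ax_k^b$ with $a\ge2$. Let $T\subseteq\Phi^r$ be the subspace corresponding to the span of all selected monomials. Its codimension is
$$\ell=r+\sum_{k\in K_j}o_{jk}.$$

*Step 1: handing $T$ to the neighbors.* We have $|J_k|\ge\kappa+t_k$ for $k\in K_j$. By Lemma A.1 and (4.1), there is a set $P\subseteq[n]$ with $|P|\le\kappa$ and $|P\cap J_k|\ge t_k$ for all $k\in K_j$. Let $R_k$ consist of the $t_k$ smallest elements of $P\cap J_k$, and let $R_k=\emptyset$ for $k\notin K_j$.

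Set $w_i=\tau^i$ for $i\in P$ and $w_i=0$ otherwise. We show that, for $\mathbf x_j=w$ and small $\tau>0$, the system (4.3) restricted to $\phi\in T$ is nonsingular.

The monomials selected for $k$ enter (4.3) only at node $k$. They do so through a $|J_k|\times t_k$ matrix $L_k$ with entries $b\,w_i^ax_{ik}^{b-1}$. Order their exponents of $x_j$ as $a_1\ge\dots\ge a_{t_k}>0$.

Consider the minor of $L_k$ on rows $i_1<\dots<i_{t_k}$ in $P\cap J_k$. By the rearrangement inequality, its order in $\tau$ is at least $\sum_l a_li_l$. The coefficient of that power is, up to sign, a product of determinants $\det(b\,x_{ik}^{b-1})$, one for each value of $a$. These are nonzero by genericity. The order is thus uniquely minimized by the rows $R_k$. Minors that use a row outside $P$ vanish.

By Cramer's rule, after an invertible change of unknowns the columns of $L_k$ converge, as $\tau\to0$, to the unit vectors indexed by $R_k$. In the limiting system, the equations with $i\in J_k\setminus R_k$ involve only $F'$. These sets satisfy the hypothesis of the claim for $j+1$, so $F'=0$. The equations with $i\in R_k$ then force the remaining unknowns to vanish. The limit is therefore nonsingular, and we fix a sufficiently small $\tau$.

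*Step 2: choosing the other values.* Let $W^0$ be the space of $\phi\in\Phi^r$ for which (4.3), with $\mathbf x_j=w$, holds for some $F'$. By Step 1, $W^0\cap T=\{0\}$. Extend $W^0$ to a complement $W$ of $T$, so that $\dim W=\ell$. Define
$$\Lambda_\epsilon\phi=(\phi_1,\epsilon\phi_2,\dots,\epsilon^{r-1}\phi_r),\qquad W_a=\{\phi_a:\phi\in W,\ \phi_1=\dots=\phi_{a-1}=0\}.$$
A basis of $W$ in echelon form shows that the subspace $\Lambda_\epsilon W$ converges to $W^*=W_1\oplus\dots\oplus W_r$ as $\epsilon\to0$. Every element of $T$ has $\phi_1=0$, and $W+T=\Phi^r$. Hence $W_1=\Phi$, and $W'=W_2\oplus\dots\oplus W_r$ has dimension $\ell-D$.

Let $J=J_j\setminus P$, so that $|J|\ge\ell$. We construct a vector $y$, supported on $J$, such that the equations
$$\sum_a a\,y_i^{a-1}\phi_a(x^{(i)})=0,\qquad i\in J, \tag{4.4}$$
have no nonzero solution in $W^*$.

Choose indices $i\in J$ and values $y_i$ successively, each time lowering the dimension of the solution space within $W'$. As long as a nonzero solution $\phi\in W'$ remains, more than $D$ indices are unused. A nonzero component of $\phi$ is therefore nonzero at some unused observation $i$. For that $i$, the left side of (4.4) is a nonzero polynomial in $y_i$, and we choose $y_i$ so that it does not vanish.

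After $\ell-D$ choices, no nonzero solution in $W'$ remains. Set all other $y_i$ to zero. At least $D$ of these indices lie in $J$, and their equations force $\phi_1=0$. So $y$ has the required property.

*Step 3: combining the two choices.* Take $\mathbf x_j=w+\epsilon y$. Suppose that (4.2)–(4.3) has a nonzero solution for each $\epsilon$ in a sequence decreasing to zero. Then $\phi\ne0$, since otherwise the induction hypothesis gives $F'=0$ as well. Normalize so that $\|\Lambda_\epsilon\phi\|=1$, using the Euclidean norm of the coefficients.

By (4.2), $\Lambda_\epsilon\phi$ solves (4.4). Since $w$ and $y$ have disjoint supports, $\mathbf x_j^a=w^a+\epsilon^ay^a$. Moreover, $\epsilon^a\phi_a=O(\epsilon)$. Thus (4.3) holds up to an error $O(\epsilon)$ when $\mathbf x_j$ is replaced by $w$.

The latter system does not depend on $\epsilon$, so $\phi$ is within distance $O(\epsilon)$ of $W^0\subseteq W$. As $\Lambda_\epsilon$ has norm at most one, $\Lambda_\epsilon\phi$ is within $O(\epsilon)$ of $\Lambda_\epsilon W$. Any limit point is then a unit vector in $W^*$ that solves (4.4), which contradicts Step 2. This proves the claim and the theorem. ∎

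### 4.3 Proof of Theorem 2(a)

After absorbing factors of two into the unknowns, (2.2) becomes
$$\mu_j\mathbf 1+\nu_j\mathbf x_j+\sum_{k\sim j}\alpha_{jk}\mathbf x_k+\mathbf x_j\circ\sum_{k\sim j}\gamma_{jk}\mathbf x_k^2=0,\qquad j\in[m], \tag{4.5}$$
with $\alpha_{jk}=\alpha_{kj}$ and $\gamma_{jk}=\gamma_{kj}$. The proof exploits the fact that the signs of the data can be changed without changing their squares.

Let $n=\lceil\mathrm{mad}(G)\rceil+3$ and apply Lemma 2 with $A=2$. The smaller endpoint of each edge holds at least one of its two tokens. Call the holder of the other token the *owner* of the edge. Let $O_j$ be the set of neighbors $k$ such that $j$ owns the edge $\{j,k\}$. Then
$$|K_j|+|O_j|\le n-3. \tag{4.6}$$

Fix $\zeta\in(0,\infty)^n$ with distinct entries, and put $Z=\mathrm{span}(\mathbf 1,\zeta)$. Choose $z_1,\dots,z_m\in\mathbb R^n$ such that any $n-2$ or fewer of them are linearly independent modulo $Z$. Given matrices $M_j\in\mathbb R^{n\times(|K_j|+1)}$, consider the auxiliary system
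$$M_j\eta_j+\sum_{k\sim j}\gamma_{jk}z_k\equiv0\pmod Z,\qquad j\in[m], \tag{4.7}$$
in the unknowns $\eta_j\in\mathbb R^{|K_j|+1}$ and $\gamma\in\mathbb R^E$.

*Step 1: some choice of the $M_j$ makes (4.7) nonsingular.* This step is a variant of the theorem of Jackson, Nixon and Tanigawa (2021), and we prove it directly.

Include the vectors $z_k$, $k\in K_j\setminus O_j$, among the columns of $M_j$. Choose the other columns so that all columns, together with the $z_k$ for $k\in O_j$, are independent modulo $Z$. This is possible by (4.6).

Take a solution of (4.7), and suppose inductively that $\gamma$ vanishes on all edges owned by nodes smaller than $j$. Every other edge at $j$ is owned either by $j$ or by some $k\in K_j\setminus O_j$. In the second case $z_k$ is a column of $M_j$. Hence $\sum_{k\in O_j}\gamma_{jk}z_k$ lies, modulo $Z$, in the column space of $M_j$. This forces $\gamma_{jk}=0$ for all $k\in O_j$. By induction $\gamma=0$, and then every $\eta_j=0$.

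*Step 2: the $M_j$ can be given a special form.* Take $c_1,\dots,c_m>0$ from Lemma A.2. For sign vectors $\sigma_j\in\{-1,1\}^n$, put
$$y_j=\sigma_j\circ\sqrt{\zeta+c_j\mathbf 1},\qquad Y_j=[\,\mathbf 1,\ y_k:k\in K_j\,],\qquad \tilde M_j=\mathrm{diag}(y_j)^{-1}Y_j .$$
By that lemma, all maximal minors of $Y_j$ are nonzero, whatever the signs.

Let $\Delta(M_1,\dots,M_m)$ be a maximal minor of the system (4.7) that is nonzero at the matrices of Step 1. It is alternating and multilinear in the columns of each $M_j$. It is therefore a linear function of the maximal minors of $M_j$.

We replace $M_j$ by $\tilde M_j$ in the order $j=m,\dots,1$, keeping $\Delta$ nonzero. When node $j$ is reached, the signs $\sigma_k$ for $k>j$ have been fixed, and none of the other current arguments of $\Delta$ involves $\sigma_j$. As a function of its $j$th argument,
$$\Delta=\sum_I C_I\det (M_j)_I,$$
where $I$ ranges over sets of $|K_j|+1$ rows and some $C_I$ is nonzero. Substituting $\tilde M_j$ gives
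$$\sum_I C_I\det (Y_j)_I\prod_{i\in I}\frac{\sigma_{ij}}{\sqrt{\zeta_i+c_j}} .$$
This is a nonzero multilinear polynomial in the entries $\sigma_{ij}$ of $\sigma_j$. Such a polynomial cannot vanish on all of $\{-1,1\}^n$, so a suitable $\sigma_j$ exists. At the end, (4.7) is nonsingular with $M_j=\tilde M_j$ for all $j$.

*Step 3: the auxiliary system is a limit.* With these signs, take
$$\mathbf x_j=\sigma_j\circ\sqrt{\zeta+c_j\mathbf 1+\epsilon^jz_j}.$$
Then $\mathbf x_j\to y_j$ as $\epsilon\to0$, and $\mathbf x_j^2\equiv\epsilon^jz_j$ modulo $Z$.

Divide (4.5) entrywise by $\mathbf x_j$, reduce modulo $Z$, and multiply by $\epsilon^j$. Rescale the unknowns as
$$\mu_j'=\epsilon^j\mu_j,\qquad\alpha_{jk}'=\epsilon^{\min(j,k)}\alpha_{jk},\qquad\gamma_{jk}'=\epsilon^{j+k}\gamma_{jk}.$$
We obtain
$$\mathbf x_j^{-1}\circ\Big(\mu_j'\mathbf 1+\sum_{k\sim j}\epsilon^{\,j-\min(j,k)}\alpha_{jk}'\mathbf x_k\Big)+\sum_{k\sim j}\gamma_{jk}'z_k\equiv0\pmod Z .$$
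As $\epsilon\to0$, this tends to (4.7) with $M_j=\tilde M_j$ and $\eta_j=(\mu_j',\ \alpha_{jk}':k\in K_j)$.

For small $\epsilon$, every solution of (4.5) therefore has $\mu=0$, $\alpha=0$ and $\gamma=0$. It follows that $\nu=0$ as well. ∎

**Remark 1.** The reduction modulo $Z$ also removes any multiple of $\zeta\circ\mathbf x_j$ added to (4.5). Suppose the coefficient of each $x_j^2$ is allowed to be an affine function of an observed covariate with distinct positive values $\zeta_i$. The proof above and the parameter count then agree. The threshold of this larger model is exactly $\lceil\mathrm{mad}(G)\rceil+3$ for every graph.

### 4.4 Proof of Theorem 2(b)

Let $n=d+2$. The minors of (4.5) are integer polynomials in the data. It thus suffices to find data, over any field, for which (4.5) is nonsingular. We work in characteristic two.

Let $\epsilon$ and the entries of $n$-vectors $v_1,\dots,v_m$ be independent indeterminates over $\mathbb F_2$. Put $\mathbf x_j=\mathbf 1+\epsilon^{2j}v_j$, so that $\mathbf x_j^2=\mathbf 1+\epsilon^{4j}v_j^2$.

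Reduce the $j$th equation of (4.5) modulo $\mathrm{span}(\mathbf 1,\mathbf x_j)=\mathrm{span}(\mathbf 1,v_j)$ and multiply it by $\epsilon^{3j}$. With
$$\alpha_{jk}'=\epsilon^{2(j+k)+\min(j,k)}\alpha_{jk},\qquad\gamma_{jk}'=\epsilon^{3(j+k)+\min(j,k)}\gamma_{jk},$$
the result is
$$\sum_{k\sim j}\epsilon^{\,j-\min(j,k)}\alpha_{jk}'v_k+\mathbf x_j\circ\sum_{k\sim j}\epsilon^{\,k-\min(j,k)}\gamma_{jk}'v_k^2\ \in\ \mathrm{span}(\mathbf 1,v_j).$$
The coefficients are polynomials in $\epsilon$. At $\epsilon=0$ the system becomes
$$\sum_{k\sim j,\ k>j}\alpha_{jk}'v_k+\sum_{k\sim j,\ k<j}\gamma_{jk}'v_k^2\ \in\ \mathrm{span}(\mathbf 1,v_j).$$

Including $\mathbf 1$ and $v_j$, this relation involves at most $d+2=n$ vectors. Apart from $\mathbf 1$, their entries are algebraically independent, so the vectors are linearly independent. Every $\alpha_{jk}'$ and $\gamma_{jk}'$ occurs at one endpoint of its edge and must vanish.

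The system is thus nonsingular at $\epsilon=0$, and hence for indeterminate $\epsilon$. Finally, (4.5) gives $\mu=\nu=0$. The statement about equality follows from Lemma 1. ∎

### 4.5 Proof of Corollary 1

There are finitely many graphs on $[m]$, so the statements about the SME follow from Theorem 2(a).

For the likelihood, we argue as Uhler (2012) does in the Gaussian case. The matrix of (2.2) is the transposed Jacobian of the map from $\mathbf x$ to the sum of the sufficient statistics. If $n\ge\mathrm{smt}(G)$, this map is a submersion almost everywhere, so the mean sufficient statistic has a Lebesgue density. The boundary of a convex set is a null set, so this statistic lies almost surely in the interior of the convex support. In a full, minimally represented exponential family, that is equivalent to the existence of a unique maximum likelihood estimate (Barndorff-Nielsen, 1978, Theorem 9.13).

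Part (b) uses the usual group lasso argument (Roth and Fischer, 2008). The objective is constant on the segment between two minimizers, so their difference lies in $\ker\boldsymbol\Gamma$. Hence $\nabla\hat J$ is the same at both. By the optimality conditions, both vanish on the non-edges of $\hat G$. Their difference therefore solves (2.2) for $\hat G$, and it is zero by part (a). ∎

## 5. Discussion

An edge parameter appears in the estimating equations of both its endpoints. Symmetric estimation can therefore hope to use half as many observations as nodewise estimation on a regular graph, and far fewer when there are hubs. With one statistic per variable, the factor of two can be lost, as Example 1 shows. Our results show that with two or more statistics it is asymptotically realized on every graph.

The results fall short of an exact formula for all graphs. We expect that $\mathrm{smt}(G)=\lceil\mathrm{mad}(G)\rceil+2$ always holds for normal conditionals, but have not proved it. The extra observation pays for the vector $\zeta$. Without it, the limiting columns $y_j$ would be multiples of sign vectors, and on a large graph with hubs there are too few of these to keep all the $Y_j$ of full rank. The error term in Theorem 1 may also be far from optimal.

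Finally, our theorems concern existence and uniqueness. The proofs use nearly degenerate data and give no useful bound on the smallest eigenvalue of $\boldsymbol\Gamma$. How many further observations make the estimating equations well conditioned remains to be studied.

## Appendix A. Auxiliary Results

**Lemma A.1.** *Consider at most $n$ sets $J_k\subseteq[n]$ with $|J_k|\ge\kappa+t_k$, where $0\le t_k\le A$ and $\kappa\ge1$. There is a set $P$ of size at most $A\{(n/\kappa)\log n+1\}$ with $|P\cap J_k|\ge t_k$ for all $k$.*

*Proof.* Start with $P=\emptyset$. Whenever $|P\cap J_k|<t_k$, the set $J_k\setminus P$ has at least $\kappa$ elements. Draw $p=\lfloor(n/\kappa)\log n\rfloor+1$ elements of $[n]$ independently and uniformly. The probability that they miss one of these sets is at most $ne^{-p\kappa/n}<1$. Add to $P$ a draw that meets them all. At most $A$ such rounds are needed. ∎

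**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_n$ be distinct and positive. For almost all $c\in(0,\infty)^m$, the matrix*
$$\big[\,1,\ \sigma_{ik}\sqrt{\zeta_i+c_k}\,\big]_{i\in I,\ k\in K}$$
*is nonsingular for all signs $\sigma_{ik}$ and all $I\subseteq[n]$ and $K\subseteq[m]$ with $|I|=|K|+1$.*

*Proof.* There are finitely many determinants, each analytic in $c$. We show by induction on $|K|$ that none vanishes identically. The case $K=\emptyset$ is clear.

Otherwise pick $k\in K$, and let $i_0\in I$ minimize $\zeta_i$. Fix the other coordinates of $c$ so that the cofactor of entry $(i_0,k)$ is nonzero. The determinant is then $\sum_{i\in I}C_i\sqrt{\zeta_i+c_k}$ with $C_{i_0}\ne0$. This function of $c_k$ is analytic on $(-\zeta_{i_0},\infty)$, and its derivative is unbounded at the left endpoint. It therefore does not vanish identically on $(0,\infty)$. ∎
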